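# Invariant kernels: degree eight decides rank stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz, Drusvyatskiy, Kendrick and Thomas showed that invariant polynomial kernels on unordered vectors, sets, graphs and point clouds have rank bounded independently of the data dimension. We give a necessary and sufficient condition for this behavior under an arbitrary compact linear group. If $r$ is the rank of the symmetrized standard polynomial kernel of degree eight, then every invariant kernel of degree $m$ has rank at most $\exp(r^c m^2)$, where $c$ is an absolute constant. Degree eight cannot be replaced by seven, $m^2$ cannot be replaced by $o(m^2)$, and $r^c$ cannot be replaced by $r^{o(1)}$. The proof uses the classification of finite simple groups.

## 1. Introduction

Symmetry can make kernel methods much cheaper. The standard polynomial kernel of fixed degree $m$ on $\mathbb R^n$ has rank of order $n^m$. After averaging over coordinate permutations, its rank is bounded in terms of $m$ alone. Averaging over cyclic shifts gives no such bound. This paper asks which symmetries remove the dependence on the dimension.

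Let a compact group $G$ act linearly and continuously on a nonzero finite-dimensional real vector space $V$, and fix an invariant inner product. A kernel $K$ is *$G$-invariant* if $K(gx,hy)=K(x,y)$ for all $g,h\in G$. Its *rank* is the least number of terms in an expansion $K(x,y)=\sum_i\varphi_i(x)\psi_i(y)$. Write
$$r_m(G,V)=\dim \mathbb R[V]^G_m$$
for the dimension of the space of invariant polynomials of degree at most $m$. The main theorem of Díaz, Drusvyatskiy, Kendrick and Thomas [4, Theorem 2.7] states that an invariant polynomial kernel of degree $m$ satisfies
$$\operatorname{rank}K\le r_m(G,V).\tag{1}$$
They bound the right side independently of $\dim V$ for four families of actions, using a separate count for each. We prove one bound for all compact groups, in which the action enters only through $r_8(G,V)$.

### 1.1. Summary of results

**A rank bound for every compact group.** The number $r_8(G,V)$ is the rank of the single kernel $\mathbb E_g(1+\langle gx,y\rangle)^8$. It controls the rank of all the others.

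> **Theorem 1.1 (Degree eight controls every degree).** There is an absolute constant $c$ with the following property. Let $G$ and $V$ be as above, and set $r=r_8(G,V)$. For every $m\ge1$, every $G$-invariant polynomial kernel $K$ of degree $m$ satisfies
> $$\operatorname{rank}K\le r_m(G,V)\le \exp(r^c m^2).$$
> Moreover, $\dim (V^{\otimes m})^G\le\exp(r^cm^2)$.

**A criterion for dimension-independent rank.** The next statement assumes no relation between the members of the sequence.

> **Corollary 1.2.** For a sequence of actions $(G_d,V_d)$, the following are equivalent.
>
> 1. The numbers $r_8(G_d,V_d)$ are bounded.
> 2. For each $m$, the invariant kernels of degree $m$ on $V_d$ have rank bounded independently of $d$.
> 3. For all $j,k,m$, the same holds on $(V_d^{\otimes j})^{\oplus k}$.

For the symmetric group, the spaces in item 3 describe sets, graphs and hypergraphs with $k$ feature channels.

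**Optimality.** Three examples show that the form of the bound cannot be improved.

> **Example 1.3 (Degree seven does not suffice).** Let $G=\{\pm1\}^{q+1}\rtimes \mathrm{PGL}_2(q)$ act on $\mathbb R^{q+1}$ by signed permutations of the projective line. Then $r_7=7$, while $r_8\ge (q-2)/24$.

> **Example 1.4 (The factor $m^2$).** Let $\mathrm{GL}_d(2)$ permute coordinates indexed by $\mathbb F_2^d$. Then $r_8$ is bounded by an absolute constant, while $r_m\ge 2^{\lfloor m^2/4\rfloor}/m!$ for $d\ge m$.

> **Example 1.5 (The power of $r$).** Let $\mathfrak S_d$ permute coordinates indexed by the subsets of $\{1,\dots,d\}$. Then $r_8\to\infty$, and $r_m\ge\exp(r_8^{1/300}m^2)$ for $m=\lceil2\log_2d\rceil$ and large $d$.

We do not compute $c$. For the four families of [4], the direct counts remain numerically better.

**Outline.** Section 2 relates rank to moments of characters, and Section 3 verifies the examples. Section 4 constructs invariants of degree four and eight. Section 5 bounds moments for simple, affine and permutation groups. Section 6 proves Theorem 1.1. Appendix A contains the proofs from Section 2.

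### 1.2. Related literature

*Rank stabilization.* Representation stability gives sufficient conditions for bounded rank along a nested, finitely generated sequence of representations [3, 15, 4]. Tahmasebi and Weber [17] use the stable counts for sets and graphs to derive learning rates across sizes. Theorem 1.1 applies to one arbitrary action at a time.

*Permutation groups.* The structure theory of Cherlin and Hrushovski [2], building on [12], implies that a finite permutation group with boundedly many orbits on quadruples has boundedly many orbits on $k$-tuples for each $k$. This is the closest predecessor of our theorem. Example 1.3 adds signs to the standard example showing that triples do not suffice there. Proposition 5.3 is a quantitative form of their orbit bound. Proposition 5.2 is a quantitative counterpart of the analysis of affine groups of bounded orbital diameter by Liebeck, Macpherson and Tent [16].

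*Linear groups with few invariants.* Guralnick and Tiep [10] classified groups whose small tensor powers have the minimum possible number of invariants. Like theirs, our reduction follows the pattern of Aschbacher [1] and uses small conjugacy classes to bound dimensions. Related reductions for real representations appear in [7]. We also rely on the character levels of Guralnick, Larsen and Tiep [8, 9].

The additional difficulty here is that $r_8$ counts only *symmetric* tensors, and symmetrization can annihilate an invariant tensor. Section 4 addresses this. Its first lemma is in the spirit of the uncertainty principle of Donoho and Stark [5].

## 2. Kernel rank and moments of characters

Replacing $G$ by its image, we regard it as a closed subgroup of $\mathrm O(V)$. Expectations over groups use Haar probability measure. All $O(\cdot)$ constants are absolute. The powers of $\|x\|^2$ give $r_8\ge5$, so absolute constants can be absorbed into powers of $r_8$.

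The bound (1) is attained by $\mathbb E_g(1+\langle gx,y\rangle)^m$. Indeed, its feature vectors $\mathbb E_g(1,gx)^{\otimes m}$ span $\operatorname{Sym}^m(\mathbb R\oplus V)^G$, which has dimension $r_m$.

**Definition 2.1 (Growth exponent).** For a bounded measurable function $\varphi$ on a compact group, $\gamma(\varphi)$ is the least $\gamma\ge0$ such that $\|\varphi\|_s\le e^{\gamma s}$ for all real $s\ge1$.

If $\chi$ is the character of $V$, then
$$\dim(V^{\otimes m})^G=\mathbb E\chi^m\le e^{\gamma(\chi)m^2},\qquad r_m(G,V)\le (m+1)e^{\gamma(\chi)m^2}.\tag{2}$$
Our goal is therefore $\gamma(\chi)\le r_8^{O(1)}$.

**Lemma 2.2 (Rules for the growth exponent).** Let $\chi,\Theta$ be characters of $G$.

1. If $|\varphi|\le|\psi|$, then $\gamma(\varphi)\le\gamma(\psi)$. In particular, $\gamma(\chi)\le\log\chi(1)$.
2. If $\gamma(\varphi_i)\le b$ for $1\le i\le t$, then $\gamma(\sum\varphi_i)\le b+\log t$ and $\gamma(\prod\varphi_i)\le t^2b$.
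3. If $\chi$ is a subcharacter of $\Theta$, then $\gamma(\chi)\le2\gamma(\Theta)$. For a closed subgroup $H$, we have $\gamma(\chi)\le2\gamma(\chi|_H)$ and $\gamma(\chi|_H)\le\gamma(\chi)+\log[G:H]$.
4. Let $G$ act transitively on a finite set. Transport a class function $\varphi$ on one point stabilizer to functions $\varphi_v$ on all stabilizers $G_v$. Put $\Phi(g)=\max_{gv=v}|\varphi_v(g)|$, with $\Phi(g)=0$ if $g$ fixes no point. Then $\gamma(\Phi)\le\gamma(\varphi)$.
5. If $\chi$ is irreducible and every constituent of $|\chi|^2$ occurs in $\Theta$, then $\gamma(\chi)\le9\gamma(\Theta)$.

**Lemma 2.3 (Natural representations).** The natural permutation character of $A_d$ and the natural characters of the compact classical groups have $\gamma=O(1)$. For a quasisimple classical matrix group over $\mathbb F_q$, the permutation character on the vectors of the natural module has $\gamma=O(\log q)$.

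## 3. The three examples

For a permutation action, $r_m$ is the number of orbits on multisets of size at most $m$.

### 3.1. Verification of Example 1.3

Every invariant is a polynomial in the squares of the coordinates. Since $\mathrm{PGL}_2(q)$ is $3$-transitive, the invariants of degree at most seven are symmetric. Hence $r_7=1+1+2+3=7$. Orbits on four-element subsets give
$$r_8\ge\binom{q+1}{4}\Big/(q^3-q)=\frac{q-2}{24}.$$

### 3.2. Verification of Example 1.4

The orbit of a $j$-tuple of vectors is determined by its space of linear relations, which is a subspace of $\mathbb F_2^j$. This bounds $r_8$. For $d\ge m$, all subspaces of $\mathbb F_2^m$ occur, and there are at least $2^{\lfloor m^2/4\rfloor}$ of them. Forgetting the order loses a factor of at most $m!$.

### 3.3. Verification of Example 1.5

The orbit of a $j$-tuple of subsets is determined by the sizes of the $2^j$ cells of its Venn diagram. Thus $d\le r_8\le9(d+1)^{256}$. For $m=\lceil2\log_2d\rceil$ and large $d$,
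$$r_m\ge\frac{2^{dm}}{m!\,d!}\ge e^d\ge\exp(r_8^{1/300}m^2).$$

## 4. Constructing invariants of degree four and eight

In this section $n=\dim V$ and $r\ge r_8(G,V)$ is an integer. Put $\tau=\frac1n\operatorname{tr}$. Give operators on $V\otimes\mathbb C$ the inner product $\langle A,B\rangle=\tau(AB^*)$, with norm $\|\cdot\|_\tau$. The group acts on operators by conjugation.

For a subspace $F\subset\operatorname{End}(V)$, let $F_+$ be its subspace of symmetric operators. Let $F^j$ be the span of the products of $j$ elements of $F$, with $F^0=\mathbb RI$.

### 4.1. Quartic invariants

**Lemma 4.1 (Small submodules).** If $V$ is irreducible, then any family of pairwise orthogonal nonzero submodules of $\operatorname{End}(V)_+$, each of dimension at most $n/4$, has at most $6r$ members.

*Proof.* For such a submodule choose a Frobenius-orthonormal basis $A_1,\dots,A_d$, and put
$$T=\sum_iA_i\otimes A_i\in(V^{\otimes4})^G.$$
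Then $\|T\|^2=d$, and orthogonal submodules give orthogonal tensors. The operator $\sum A_i^2$ is symmetric and invariant, so it equals $(d/n)I$. Therefore
$$\sum_{i,j}|\operatorname{tr}(A_iA_jA_iA_j)|\le\sum_{i,j}\operatorname{tr}(A_i^2A_j^2)=d^2/n.$$
If $\Pi$ is the orthogonal projection onto symmetric tensors, then
$$\langle T,\Pi T\rangle=\frac13\Big(d+2\sum_{i,j}\operatorname{tr}(A_iA_jA_iA_j)\Big)\ge\frac d6.$$
Each submodule thus contributes at least $1/6$ to the trace of $\Pi$ on $(V^{\otimes4})^G$. That trace is at most $r$. ∎

Quadratic forms do not detect skew operators. The next lemma shows that an algebra cannot grow through skew operators alone for long.

**Lemma 4.2 (Three skew steps).** Suppose $F$ contains $I$ and is closed under transposition. If $(F^{j+3})_+=(F^j)_+$, then $F^{j+3}=F^{j+2}$.

*Proof.* Work in the graded algebra $\bigoplus_iF^i/F^{i-1}$. Transposition acts as $-1$ in degrees $j+1$, $j+2$ and $j+3$. Call an element $a$ of degree one a *letter* if $a^\top=\epsilon_aa$ with $\epsilon_a=\pm1$. Words in letters span the algebra.

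For a letter $a$ and an element $x$ of degree $j+1$ or $j+2$,
$$ax=-(ax)^\top=\epsilon_a\,xa.\tag{3}$$
If $x$ has degree $j+1$, applying (3) to $abx$ in two ways gives $\epsilon_a\epsilon_b\,xba=\epsilon_a\epsilon_b\,xab$. So the last two letters of any word of length $j+3$ commute.

By (3), an initial segment of such a word can be moved to the end, at the cost of the product of its signs. Hence any two adjacent letters commute. Now (3) shows that a word of length $j+3$ containing a skew letter is zero. A word of this length in symmetric letters equals its transpose, so it is zero as well. ∎

**Corollary 4.3 (Generated algebras).** Suppose also that $V$ is irreducible and $F$ is $G$-invariant. Then the algebra generated by $F$ has dimension at most $(\dim F)^{O(r)}$.

*Proof.* We may assume $\dim F\ge2$. If $(F^{3i+3})_+=(F^{3i})_+$ for some $0\le i\le6r$, the algebra is $F^{3i+2}$. Otherwise $(F^{18r+3})_+$ contains $6r+1$ pairwise orthogonal nonzero submodules. Lemma 4.1 then gives $n<4(\dim F)^{18r+3}$, and the algebra has dimension at most $n^2$. ∎

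### 4.2. Invariants of degree eight

Lemma 4.1 handles families of at most $n/4$ operators. In degree eight we can handle families of size comparable to $n^2$.

**Lemma 4.4 (Bessel families).** Let $\kappa\ge1$, and let $(A_u)_{u\in X}$ be a finite family of complex symmetric matrices satisfying
$$\|A_u\|_{\rm op}\le1,\qquad \|A_u\|_\tau^2\ge1/\kappa,\qquad\sum_u|\langle B,A_u\rangle|^2\le\kappa\|B\|_\tau^2\quad\text{for all }B.$$
Suppose $X$ is partitioned into nonempty sets $X_1,\dots,X_t$ such that each polynomial $f_i(x)=\sum_{u\in X_i}|x^\top A_ux|^4$ is $G$-invariant. Then $t=O(\kappa^6r)$.

*Proof.* Summing the last inequality over an orthonormal basis gives $|X|\le\kappa^2n^2$.

For each $j$ pick $u\in X_j$. Let $R$ be the real or imaginary part of $A_u$, chosen so that $\tau(R^2)\ge1/(2\kappa)$. One of the two matrices $\rho=I\pm R$ satisfies $|\tau(\rho A_u)|\ge1/(2\kappa)$, and $0\preceq\rho\preceq2I$. Let $x_j$ be a centered Gaussian vector with covariance $\rho/n$.

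For every $v\in X$, the variable $x_j^\top A_vx_j$ has mean $\tau(\rho A_v)$. It is a quadratic form in standard Gaussians whose matrix has Frobenius norm at most $2/\sqrt n$. Its fourth central absolute moment is therefore $O(n^{-2})$.

Consider the nonnegative matrix $M_{ij}=\mathbb Ef_i(x_j)$. Its rank is at most $r$, and Jensen's inequality gives $M_{jj}\ge(2\kappa)^{-4}$. Since $|\tau(\rho A_v)|\le2$, its column sums satisfy
$$\sum_iM_{ij}\le8\sum_v|\tau(\rho A_v)|^4+O(|X|/n^2)=O(\kappa^2).$$
Every eigenvalue thus has modulus $O(\kappa^2)$. Hence $t(2\kappa)^{-4}\le\operatorname{tr}M=O(r\kappa^2)$. ∎

### 4.3. Groups of Lie type

**Proposition 4.5 (Field size).** Let $L\le\mathrm O(V)$ be a finite quasisimple group of Lie type over $\mathbb F_q$. Suppose $L$ has at most $k$ conjugates under $G$, and $\dim V^L\le n/2$. Then $q\le(kr)^{O(1)}$. The same conclusion holds if $r\ge2$ bounds $\dim(V^{\otimes4})^G$ in place of $r_8(G,V)$.

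*Proof.* We may assume that $q$ exceeds a large absolute constant, so $L$ is a quotient of the simply connected group. Fix a Borel subgroup $UT$. Let $R_0\le Z(U)$ be the highest root subgroup, taking $R_0=Z(U)$ for the Suzuki and Ree groups. Then $R_0\cong(\mathbb F_q,+)$, and its normalizer acts on it by scalars. So each $L$-conjugate $R$ has a parametrization $u_R(t)$, determined up to scaling $t$.

Let $\mathcal T$ be the set of characters $\theta$ of $\mathbb F_q^\times$ with $\theta(-1)=1$ and $\theta^{12}\ne1$. For $\theta\in\mathcal T$, put
$$A_{R,\theta}=q^{-1/2}\sum_{t\ne0}\theta(t)u_R(t).$$
This matrix is symmetric. By the formula for the modulus of a Gauss sum, it vanishes on $V^R$ and is unitary on the orthogonal complement.

Gluck [6] proved that $|\psi(g)|\le\frac{19}{20}\psi(1)$ for every nontrivial irreducible character $\psi$ of $L$ and every noncentral $g$. Hence $\tau(u_R(t))\le39/40$ for $t\ne0$, and
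$$\|A_{R,\theta}\|_\tau^2=1-\dim V^R/n\ge1/80.$$

*Orthogonality.* Suppose $\langle A_{R,\theta},A_{R',\theta'}\rangle\ne0$. By the Bruhat decomposition, we may conjugate $(R,R')$ to $(R_0,wR_0w^{-1})$ with $w$ in the Weyl group. Both operators are then eigenvectors for $T$, and their eigencharacters must agree.

Outside the Suzuki and Ree types, evaluate these characters on $\alpha^\vee(t)$, where $\alpha$ is the highest root. This gives
$$\theta^2=\theta'^{\,b},\qquad b=\langle w\alpha,\alpha^\vee\rangle\in\{0,\pm1,\pm2\},$$
and $b=2$ only if $R=R'$.

In the Suzuki and Ree types, use the torus of the rank-one subgroup containing $R_0$ and its opposite. It acts on $R_0$ by $t$ and on each of the at most eight Weyl conjugates by some power $t^b$, so $\theta=\theta'^{\,b}$. If $R'\ne R$, then $b\in\{0,-1\}$, or the type is ${}^2F_4$ and $2b^2\equiv1\pmod{q-1}$. The last case comes from the angles $\pi/4$ and $3\pi/4$.

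In every type, $\theta=\theta'\in\mathcal T$ forces $R=R'$, and a given $\theta'$ allows at most ten characters $\theta$. Thus non-orthogonality defines a graph of degree at most ten on $\mathcal T$. Coloring it splits the family $(A_{R,\theta})$ into at most eleven orthogonal systems.

*Counting.* Let $G_0\le G$ consist of the elements that normalize $L$ and induce a product of inner, diagonal and field automorphisms. Its index is at most $6k$. It permutes the $A_{R,\theta}$ up to scalars of modulus one, and preserves the orbit of $\theta$ under $\operatorname{Aut}(\mathbb F_q)$. There are at least $q/(3\log_2q)$ such orbits.

Take the conjugates of our family by coset representatives of $G/G_0$, and partition them by the orbit of $\theta$. Lemma 4.4 applies with $\kappa=80k$ and gives $q/\log q=O(k^6r)$.

For the last assertion, a greedy choice gives at least a constant times $q/\log^2q$ orbits whose operators span pairwise orthogonal $G_0$-submodules of $\operatorname{End}(V)\otimes\mathbb C$. If $\chi$ is the character of $V$, the number of these submodules is at most $\mathbb E_{G_0}\chi^4\le6kr$. ∎

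### 4.4. Groups of Heisenberg type

Let a group $H$ act linearly on a finite $\mathbb F_p$-space $E$. Call a nonzero subgroup $Q\le E$ *rigid* if, for each nonzero $w\in Q$, the elements of the stabilizer $H_w$ have at most $\log_2|Q|$ distinct restrictions to $Q$. For example, if $H$ acts semilinearly over a field, every line over that field is rigid.

Call the action *$a$-controlled* if it is irreducible and satisfies the following conditions.

- **(C1)** For each nonzero orbit $\mathcal O$, every vector is a sum of at most $a$ elements of $\mathcal O\cup-\mathcal O$.
- **(C2)** Every rigid subgroup has at most $a$ elements.

Let $\mathbb K\subset\operatorname{End}(V)$ be either $\mathbb RI$ or $\mathbb RI+\mathbb RJ\cong\mathbb C$, where $J^\top=-J$ and $J^2=-I$. In the real case set $J=0$. Put $Z=\mathbb K\cap\mathrm O(V)$.

**Proposition 4.6.** Suppose $G$ normalizes a group $N\le\mathrm O(V)$ with center $Z$. Suppose $E=N/Z$ is a finite elementary abelian $p$-group on which $G$ acts irreducibly. Then this action is $r^{O(1)}$-controlled.

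*Proof.* An element $g\in N\setminus Z$ is conjugate in $N$ to $zg$ for some $1\ne z\in Z$. So its trace over $\mathbb K$, and hence over $\mathbb R$, is zero. Distinct cosets of $Z$ therefore span orthogonal subspaces, and $|E|\le n^2$.

*Proof of (C1).* For $v\in E$ with a lift $g$, put
$$A_v=\tfrac14\big(g+g^\top\big)+\tfrac i4\big(Jg+(Jg)^\top\big).$$
The function $|x^\top A_vx|$ does not depend on the lift, and $G$ permutes these functions. Call $v$ *visible* if $A_v\ne0$. In that case $\|A_v\|_\tau^2=1/4$. The lifts of an invisible vector are skew. Also $A_v\perp A_w$ unless $v=\pm w$. Lemma 4.4 with $\kappa=4$ shows that there are $O(r)$ orbits of visible vectors.

Let $\Sigma_j$ be the set of sums of at most $j$ elements of $\mathcal O\cup-\mathcal O$, and let $F$ be the real span of the lifts of $\Sigma_1$. Then $F^j$ is spanned by the lifts of $\Sigma_j$, and $(F^j)_+$ is determined by the visible vectors in $\Sigma_j$. Consequently Lemma 4.2 applies for some $j=O(r)$. It gives $\Sigma_{j+3}=\Sigma_{j+2}$. This set is then a nonzero invariant subgroup, so it equals $E$.

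*Proof of (C2).* Let $Q$ be rigid, and put $q=|Q|$ and $e=\log_2q$. We construct $r+1$ independent invariants when $q$ exceeds a suitable absolute power of $r$.

Commutators define an alternating form on $Q$, which has an isotropic subgroup of order at least $\sqrt q$. If $p=2$, pass further to the kernel of the squaring homomorphism into $Z/Z^2$. We obtain $P\le Q$ with $|P|\ge\sqrt q/2$ whose lifts commute. When $p=2$, every element of $P$ has a lift of square one.

Fix $0\ne w_1\in P$. Call $w=(w_1,w_2,w_3,w_4)\in P^4$ *admissible* if its entries sum to zero and all the vectors $w_i$ and $w_i\pm w_j$, $i\ne j$, are nonzero. Each nonvanishing condition excludes at most $|P|$ pairs $(w_2,w_3)$. So at least $|P|^2-16|P|$ quadruples are admissible. For admissible $w$, rigidity gives:

$(\ast)$ On the orbit $Gw$, each map $v\mapsto v_i$ or $v\mapsto v_i\pm v_j$, $i\ne j$, is at most $e$-to-one.

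In particular $|Gw|\le en^2$. Call two admissible quadruples *equivalent* if they differ by an element of $G$ followed by a signed permutation of the entries. By $(\ast)$, each class has at most $384e$ members. We may thus choose $r+1$ inequivalent admissible quadruples.

For each chosen $w$, define an invariant of degree eight by
$$f_w(x)=\sum_{v\in Gw}\mathbb E\prod_{i=1}^4x^\top g_ix.$$
Here $g_1,g_2,g_3$ are independent uniform lifts of $v_1,v_2,v_3$, and $g_4=(g_1g_2g_3)^{-1}$.

For each chosen $w'$, fix lifts $h_1,\dots,h_4$ with product one, and of square one if $p=2$. Let $\mathcal D_{w'}=\prod_j\nabla^\top h_j\nabla$, a differential operator of order eight.

By the Leibniz rule, $\mathcal D_{w'}\prod_ix^\top g_ix$ is a sum over the $8!$ matchings of derivatives with variables. A matching arranges the $g_i$ and $h_j$ into alternating cycles. It contributes one factor $\operatorname{tr}(g_i^{\pm1}h_j^{\pm1}\cdots)$ for each cycle. Such a factor has modulus at most $n$, and vanishes unless the corresponding signed sum in $E$ is zero. We sort the contributions to $\mathcal D_{w'}f_w$ by the number of cycles.

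- **One cycle.** The total is $O(n|Gw|)=O(en^3)$.
- **Two or three cycles.** Some cycle contains at most two of the $g_i$. A nonzero term therefore prescribes some $v_i$ or $v_i\pm v_j$. By $(\ast)$, the total is $O(en^3)$.
- **Four cycles.** A nonzero term requires $v$ to be a signed permutation of $w'$, so $w=w'$.

In the last case, a term has the form $n^4\,\mathbb E\prod_i\operatorname{Re}z_i$. Here $z_i=g_ih_{\sigma(i)}^{\epsilon_i}\in Z$ for a permutation $\sigma$ and signs $\epsilon_i$, and $\sum\epsilon_iw_{\sigma(i)}=0$. For odd $p$, admissibility forces all the signs to agree. For $p=2$, we have $h_j^{-1}=h_j$. In both cases $\prod h_{\sigma(i)}^{\epsilon_i}=1$.

It follows that $(z_i)$ is uniform on the group $\{z\in Z^4:z_1z_2z_3z_4=1\}$. On this group, $\prod\operatorname{Re}z_i$ is an average of sixteen characters, at least two of which are trivial. Each such term is therefore at least $n^4/8$. At least one occurs, with $v=w$.

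The matrix $(n^{-4}\mathcal D_{w'}f_w)$ is thus a diagonal matrix with entries at least $1/8$, plus an error with entries $O(e/n)$. Since $n\ge\sqrt q$, it is nonsingular once $q$ exceeds a suitable power of $r$. The $r+1$ invariants $f_w$ are then independent, a contradiction. ∎

## 5. Simple, affine and permutation groups

### 5.1. Small representations of simple groups

For a finite quasisimple group $L$, let $\operatorname{cl}(L)$ be the least size of a noncentral conjugacy class. For a compact connected group with simple Lie algebra, put $\operatorname{cl}(L)=\dim L$.

We use the following consequence of the level and degree bounds in [8, Theorem 1.2, Lemma 2.2] and [9, Theorem 1.5, Definition 3.2, Lemma 3.4].

**Fact (Character levels).** Let $S$ be $\mathrm{SL}_d(q)$, $\mathrm{SU}_d(q)$, $\mathrm{Sp}_d(q)$ or $\Omega^{\epsilon}_d(q)$, with $d$ larger than an absolute constant. Let $\pi$ be its permutation character on vectors. There is a character $\Theta$ with $|\Theta|\le2\pi$ such that every irreducible character $\psi$ occurs in $\Theta^j$ for some $j=O(d^{-1}\log_q\psi(1))$.

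**Proposition 5.1.** Let $L$ be as above and let $a\ge2$ be an integer. If $L$ is of Lie type over $\mathbb F_q$, assume $q\le a$. Every irreducible character with $\chi(1)\le\operatorname{cl}(L)^a$ satisfies $\gamma(\chi)\le a^{O(1)}$.

*Proof.* The estimate $\gamma(\chi)\le\log\chi(1)$ handles the sporadic groups and all groups of rank or alternating degree at most $a^{O(1)}$. By the classification, three cases remain.

*Finite classical groups.* Long root elements give $\operatorname{cl}(L)\le q^{O(d)}$. The constituents of $|\chi|^2$ are characters of $L/Z(L)$ of degree at most $q^{O(ad)}$. By the Fact, they all occur in $(1+\Theta)^j$ for some $j=O(a)$. Apply Lemmas 2.2 and 2.3.

*Covers of $A_d$.* Here $\operatorname{cl}(L)\le d^3$. Put $j=25a$ and assume $d\ge j^4$. Each constituent of $|\chi|^2$ lies in a Specht module $S^\lambda$ of dimension at most $2d^{6a}$. After transposing $\lambda$ if necessary, we have $\lambda_1\ge\sqrt d$.

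Suppose $\lambda$ has at least $j$ boxes below its first row. Keep the first row and a subdiagram of $j$ of those boxes. Counting its standard tableaux whose first row begins with $1,\dots,j$ gives
$$\dim S^\lambda\ge\binom{\lambda_1}{j}\ge d^{j/4}>2d^{6a},$$
a contradiction. By Young's rule, $S^\lambda$ therefore occurs in $(\mathbb C^d)^{\otimes j}$. Apply Lemmas 2.2 and 2.3 again.

*Compact classical groups of rank $\ell$.* Put $j=7a$ and assume $\ell\ge j^4$. Then $\chi(1)\le\ell^{3a}$, which is smaller than both $\binom\ell j$ and $2^{\ell/2-1}$. Let $\sum b_i\omega_i$ be the highest weight.

The Weyl orbit of $\omega_i$ has size $\binom{\ell+1}{i}$ in type $A$. In the other types its size is $2^i\binom\ell i$ for $i\le\ell-2$, and at least $2^{\ell-1}$ otherwise. So $b_i\ne0$ forces $i<j$, or $i>\ell+1-j$ in type $A$.

Each simple coroot occurs in positive coroots of every height $1,\dots,\ell$. Weyl's dimension formula thus gives $\chi(1)\ge\binom{\ell+b_i}{\ell}$, whence $b_i<j$. The representation therefore embeds in a tensor product of at most $2j^3$ natural modules and their duals. Lemmas 2.2 and 2.3 finish the proof. ∎

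### 5.2. Linear groups over finite fields

We need the following facts about a nontrivial absolutely irreducible projective representation, of dimension $x$ in characteristic $p$, of a nonabelian finite simple group $S$.

- **(M1)** If $S$ is of Lie type in a characteristic other than $p$, then $\log|\operatorname{Aut}S|=O(\log^2x)$ [14].
- **(M2)** If $S=A_d$ with $d$ large, then the module is the fully deleted permutation module, or $x\ge d(d-5)/4$ [11, 18].
- **(M3)** Suppose $S$ is of Lie type over $\mathbb F_{p^e}$, of untwisted rank $\ell$, and the module for its cover is realized over $\mathbb F_{p^f}$. Then $x\ge(\ell+1)^{e/f}$. Indeed, the positions of the nontrivial factors in Steinberg's tensor product theorem are invariant under translation by $f$ modulo $e$ [13, §5.4].
- **(M4)** If moreover $S$ is classical of large rank and $x<\ell^2/4$, then the module is the natural module twisted by an automorphism [13, Proposition 5.4.11].

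**Proposition 5.2.** If $H\le\mathrm{GL}(E)$ is $a$-controlled, with $a\ge2$, then its permutation character on $E$ satisfies $\gamma(\pi_E)\le a^{O(1)}$.

*Proof.* Write $u\lesssim v$ for $u\le a^{O(1)}v$.

*Step 1: blocks.* Choose a decomposition $E=E_1\oplus\dots\oplus E_k$ permuted by $H$, with $k$ maximal. Condition (C1) gives $k\le a$. The stabilizer of $E_1$ acts irreducibly on it and permutes no further decomposition. This action inherits (C2), and inherits (C1) by projection onto $E_1$. On the subgroup fixing all blocks, which has index at most $k!$, we have $\pi_E=\prod\pi_{E_i}$. By Lemma 2.2, we may assume $k=1$.

*Step 2: tensor factors.* Let $\mathbb F=\mathbb F_{q}$, with $q=p^f$, be a maximal subfield of $\operatorname{End}(E)$ normalized by $H$. Condition (C2) gives $q\le a$. Put $D=\dim_{\mathbb F}E$, and let $H_0$ be the $\mathbb F$-linear subgroup of $H$, of index at most $f$.

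Since $\gamma(\pi_E)\le D\log q$, we may assume that $D$ exceeds a sufficiently large absolute power of $a$. By (C1), every nonempty $H_0$-invariant set $P$ of nonzero vectors satisfies
$$D\lesssim\log(2|P|).\tag{4}$$

Let $A$ be an $H$-invariant algebra with $\mathbb F\subset A\subset\operatorname{End}_{\mathbb F}(E)$. It has zero radical by irreducibility, is simple by Step 1, and has center $\mathbb F$ by maximality. Thus $E=X\otimes_{\mathbb F}Y$ with $A=\operatorname{End}(X)$. Write $x=\dim X$ and $y=\dim Y$. Applying (4) to pure tensors gives $xy\lesssim x+y$. Hence $\min(x,y)\le b$ for some $b=a^{O(1)}$ independent of $A$.

Choose $A$ with $x>b$ minimal. Then $y\le b$ and $x\ge D/b>b^2$. No invariant algebra lies strictly between $\mathbb F$ and $A$, since it or its commutant in $A$ would contradict minimality.

Let $\Gamma$ be the image of $H_0$ in $\mathrm{PGL}(X)$. If $\Gamma$ has an orbit of size $s$ on the lines of $X$, then (4), applied to the pure tensors over these lines, gives
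$$x\lesssim\log(2s)\le\log(2|\Gamma|).\tag{5}$$

*Step 3: reduction to a simple group.* By (5), $\Gamma\ne1$. Let $M$ be a minimal nontrivial $H$-invariant subgroup of $\Gamma$. Its preimage in $\mathrm{GL}(X)$ spans $A$.

Suppose $M$ is abelian. Lifts of its elements are eigenvectors for conjugation by $M$, with distinct characters, so $|M|=x^2$. The centralizer of $M$ in $\Gamma$ embeds in $\operatorname{Hom}(M,\mathbb F^\times)$. Hence $|\Gamma|\le|M||\operatorname{Aut}M|\le e^{O(\log^2x)}$, contradicting (5).

Thus $M=S^j$ with $S$ nonabelian simple, and $X$ is a tensor product of $j$ factors of equal dimension permuted by $\Gamma$. Pure tensors and (5) give $x\lesssim jx^{1/j}$. Since $j\le\log_2x$, this forces $j=1$. So $S\le\Gamma\le\operatorname{Aut}S$.

*Step 4: identification of the module.* Inequality (5) excludes groups of absolutely bounded order and the groups in (M1). It also excludes both cases of (M2). In the first, the line of $e_1-e_2$ has an orbit of size at most $d^2$. In the second, $\log|\Gamma|=O(\sqrt x\log x)$.

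Thus $S$ is of Lie type in characteristic $p$. By (M3) and (5),
$$(\ell+1)^{e/f}\le x\lesssim e\ell^2.$$
It follows that $e\lesssim1$ and $x\lesssim\ell^2$. So $\ell$ exceeds a large power of $a$, and $S$ is classical.

The Weyl orbit of the highest weight has fewer than $\binom\ell3$ elements. The weight is therefore supported on the first two nodes, together with the last two in type $A$. The highest weight line is the fixed space of a Sylow $p$-subgroup, so it is defined over $\mathbb F$. Its stabilizer is a parabolic subgroup of index $p^{O(e\ell)}$. Now (5) gives $x\lesssim\ell$, and (M4) identifies $X$ as a twist of the natural module.

Let $L\le\mathrm{GL}(X)$ be the corresponding classical group, and let $\pi$ be its natural permutation character. After the twist, $\pi_E\le\pi^{fy}$ on $L\otimes1$. Lemmas 2.2 and 2.3 give $\gamma(\pi_E|_L)\lesssim1$. The group $H\cdot(1\otimes\mathrm{GL}(Y))$ contains $L\otimes1$, and contains $H$ with index at most $q^{y^2}$. Lemma 2.2(3) completes the proof. ∎

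### 5.3. Permutation groups

**Proposition 5.3.** Let $G$ act transitively on a finite set $\Omega$ with at most $r$ orbits on $\Omega^4$, where $r\ge2$. Then its permutation character satisfies $\gamma(\pi)\le r^{O(1)}$.

*Proof.* A maximal chain of invariant partitions gives a rooted tree with leaf set $\Omega$. Its depth is at most $r$, since the level at which two leaves meet is an invariant of the pair. The stabilizer of a node acts primitively on its children, with at most $r$ orbits on quadruples.

Let $\Phi_i(g)$ be the largest number of fixed children of a fixed node at level $i$. Then $\pi\le\prod_i\Phi_i$. By Lemma 2.2(2) and (4), we may assume that $G$ is primitive and faithful.

Suppose first that $G=E\rtimes H$ is affine. Then $H$ has at most $r$ orbits on $E$ and on $E^2$. The first bound gives (C1) with $a=r$. The second gives $|Q|/\log_2|Q|\le r$ for every rigid $Q$. An affine map has no more fixed points than its linear part, so Proposition 5.2 applies.

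Otherwise the socle is a product $N=L_1\times\dots\times L_k$ of nonabelian simple groups, and $G\le\operatorname{Aut}N$. Put $V=\mathbb R^\Omega$. Since $N$ is transitive, the orbits of each $L_j$ have a common size greater than one. Thus $\dim V^{L_j}\le|\Omega|/2$. By averaging, some complex irreducible $N$-constituent $W=\bigotimes W_j$ of $V$ has at least $k/2$ nontrivial factors.

The $G$-module $\operatorname{End}(V)$ has length at most $\mathbb E\pi^4\le r$. Hence, for every invariant subspace $F\ni I$, the algebra generated by $F$ is $F^r$.

Take $F$ to be the span of $\bigcup L_j$. Then $\operatorname{End}(W)$ is spanned by tensors that are the identity in all but at most $r$ factors. This forces $k\le2r$. Proposition 4.5 now bounds the field sizes by $r^{O(1)}$. Consequently $|\operatorname{Out}L_j|\le r^{O(1)}$ and $\log[G:N]\le r^{O(1)}$.

Next take $F$ to be the span of $I$ and the $G$-conjugates of a smallest nontrivial class of $L_j$. Its dimension is at most $1+k|\operatorname{Out}L_j|\operatorname{cl}(L_j)$. Every irreducible $L_j$-constituent of $V$ therefore has dimension at most $\operatorname{cl}(L_j)^{r^{O(1)}}$. By Proposition 5.1 and Lemma 2.2(2), every irreducible $N$-constituent has growth exponent $r^{O(1)}$.

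There are at most $\mathbb E_N\pi^2\le r[G:N]$ such constituents, counted with multiplicity. Lemma 2.2(2) and (3) finish the proof. ∎

## 6. Proof of Theorem 1.1 and consequences

Call $V$ *primitive* if $G$ permutes no orthogonal decomposition of $V$ into two or more nonzero subspaces. A primitive action is irreducible.

### 6.1. Primitive actions

**Proposition 6.1.** If $V$ is primitive and $r_8(G,V)\le r$, then its character satisfies $\gamma(\chi)\le r^{O(1)}$.

*Proof.* In this proof, *algebra* means a unital subalgebra of $\operatorname{End}(V)$ closed under transposition. An algebra whose symmetric elements are all scalar is a division algebra, so it has real dimension at most four.

*Step 1: factorization.* The minimal central idempotents of a $G$-invariant algebra are orthogonal projections permuted by $G$. By primitivity, every invariant algebra is simple.

If some invariant algebra has center $\mathbb C$, let $\mathbb K$ be that center. Otherwise let $\mathbb K=\mathbb R$. Every invariant algebra between $\mathbb K$ and $\operatorname{End}_{\mathbb K}(V)$ is then central simple over $\mathbb K$. Repeated use of the double centralizer theorem gives
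$$\operatorname{End}_{\mathbb K}(V)=B_1\otimes_{\mathbb K}\dots\otimes_{\mathbb K}B_t,$$
where each $B_i$ is minimal among invariant algebras strictly containing $\mathbb K$.

Let $G_1$ be the $\mathbb K$-linear subgroup of $G$, of index at most two. For $g\in G_1$, let $\beta_i(g)$ be the $\mathbb K$-trace of conjugation by $g$ on $B_i$. Then
$$\chi(g)^2\le4|\operatorname{tr}_{\mathbb K}g|^2=4\prod_i\beta_i(g).$$
By Lemma 2.2, it suffices to bound $t$ and each $\gamma(\beta_i)$ by $r^{O(1)}$.

*Step 2: the number of factors.* Write $\dim_{\mathbb K}B_i=d_i^2$, with $2\le d_1\le\dots\le d_t$. Let $U_j$ be the space of traceless symmetric elements of $B_{2j-1}\otimes B_{2j}$. These spaces are nonzero, invariant and pairwise orthogonal. If $2j+5\le t$, then
$$4\dim U_j\le4d_{2j}^4\le d_{2j}^6\le\dim V.$$
Lemma 4.1 gives $t\le12r+6$.

*Step 3: a normal subgroup on one factor.* Fix $B=B_i$ and $\beta=\beta_i$, and put $Z=\mathbb K\cap\mathrm O(V)$. By the Skolem–Noether theorem, $G_1$ acts on $B$ through a compact subgroup $\Gamma$ of $(B\cap\mathrm O(V))/Z$.

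If $\Gamma=1$, then $B_+$ is spanned by operators preserved up to sign by $G$. Their eigenspaces are permuted, so they are scalar. Hence $\dim B\le4$, and there is nothing to prove.

Suppose $\Gamma\ne1$. By minimality of $B$, the preimage of any nontrivial $G$-invariant subgroup of $\Gamma$ spans $B$. The preimage of a torus is abelian, because its commutator pairing is trivial by connectedness. Hence the identity component of $\Gamma$ is semisimple or trivial.

If $\Gamma$ is infinite, let $M$ be the product of a $G$-orbit of simple factors of that component. If $\Gamma$ is finite, let $M$ be a minimal nontrivial $G$-invariant subgroup. Let $N$ be the preimage of $M$. Since $N$ spans $B$, its center is $Z$.

*Step 4: the abelian case.* If $M$ is abelian, it is elementary abelian and irreducible under $G$. The algebra $B$ is the direct sum of the $\mathbb K$-lines spanned by the cosets of $Z$ in $N$. Since $G_1$ permutes these lines, $|\beta|\le\pi_M$. Propositions 4.6 and 5.2, with Lemma 2.2(3), give $\gamma(\beta)\le r^{O(1)}$.

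*Step 5: the nonabelian case.* Otherwise $N=ZL_1\cdots L_k$. The groups $L_j$ commute and are permuted transitively by $G$. They are either finite quasisimple or compact connected with simple Lie algebra.

The $\mathbb K$-span $A_j$ of $L_j$ has center $\mathbb K$, because that center commutes with $B$. Thus $B=\bigotimes_jA_j$. Moreover $A_j\otimes_{\mathbb K}\mathbb C=\operatorname{End}(W_j)$ for an irreducible $L_j$-module $W_j$ of dimension $d\ge2$. Simplicity of $A_j$ also gives $V^{L_j}=0$.

Corollary 4.3, applied to $F=\sum A_j$, gives $d^{2k}\le(2kd^2)^{O(r)}$. Hence $k\le r^{O(1)}$. In the finite case, Proposition 4.5 then bounds any field size, and so $|\operatorname{Out}L_j|$, by $r^{O(1)}$.

Apply Corollary 4.3 once more. In the connected case, let $F$ be the $\mathbb K$-span of $I$ and the Lie algebras of the $L_j$. In the finite case, take $u$ in a smallest noncentral class of $L_1$, and let $F$ be the $\mathbb K$-span of $I$ and the $G$-conjugates of $u^{\pm1}$. These conjugates include the whole $L_1$-class of $u$, since $M\le\Gamma$.

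In both cases $F$ generates $B$, and $\dim F\le r^{O(1)}\operatorname{cl}(L_1)$. Therefore $d\le\operatorname{cl}(L_1)^{r^{O(1)}}$, and Proposition 5.1 gives $\gamma(\chi_{W_j})\le r^{O(1)}$.

On the subgroup $M\le\Gamma$, the character $\beta$ equals $\prod_j|\chi_{W_j}|^2$. Lemma 2.2(2) and (3) give $\gamma(\beta)\le r^{O(1)}$. ∎

### 6.2. General actions

*Proof of Theorem 1.1.* Decompose $V$ orthogonally into irreducible summands. Their squared norms are independent invariants, so there are at most $r$ summands. Each has $r_8\le r$. By Lemma 2.2(2), it suffices to bound $\gamma(\chi)$ when $V$ is irreducible.

Choose an orthogonal decomposition $V=\bigoplus_{\omega\in\Omega}V_\omega$ permuted by $G$, with as many nonzero summands as possible. The action on $\Omega$ is transitive, and each stabilizer $G_\omega$ is primitive on $V_\omega$.

A $G_\omega$-invariant polynomial on $V_\omega$ without constant term extends to a $G$-invariant polynomial of the same degree, by summing its translates over the blocks. Thus $r_8(G_\omega,V_\omega)\le r$. By Proposition 6.1, the character $\chi_\omega$ of $V_\omega$ satisfies $\gamma(\chi_\omega)\le r^{O(1)}$.

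The quadratic polynomials $\|x_\omega\|^2$ are algebraically independent. Orbit sums of their monomials of degree four show that $G$ has at most $r$ orbits on four-element multisets of blocks. It therefore has at most $24r$ orbits on $\Omega^4$. By Proposition 5.3, the permutation character $\pi$ on $\Omega$ satisfies $\gamma(\pi)\le r^{O(1)}$.

Finally,
$$|\chi(g)|\le\pi(g)\max_{g\omega=\omega}|\chi_\omega(g)|.$$
Lemma 2.2 gives $\gamma(\chi)\le r^{O(1)}$. The theorem follows from (1) and (2). ∎

*Proof of Corollary 1.2.* Item 3 contains item 2. Item 2 implies item 1 because the bound (1) is attained. Homogeneous polynomials of degree $i$ on $(V^{\otimes j})^{\oplus k}$ embed equivariantly in $k^i$ copies of $V^{\otimes ij}$. Theorem 1.1 therefore gives
$$r_m\big(G,(V^{\otimes j})^{\oplus k}\big)\le(k+1)^m\exp\big(r_8(G,V)^cj^2m^2\big).$$
So item 1 implies item 3. ∎

## 7. Conclusion

For an arbitrary compact linear symmetry, the rank of one kernel of degree eight bounds the rank of every invariant polynomial kernel, with no dependence on the data dimension. The degree eight is optimal, as is the form $\exp(r^cm^2)$ of the bound. We have not determined the best value of $c$, or whether the classification of finite simple groups can be avoided.

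## Appendix A. Proofs from Section 2

### A.1. Proof of Lemma 2.2

Item 1 is immediate. Item 2 follows from the inequalities of Minkowski and Hölder.

For item 3, let $W$ afford $\chi$. Then $\mathbb E|\chi|^{2k}=\dim\operatorname{End}_G(W^{\otimes k})$. This number cannot decrease when $W$ is enlarged or $G$ is replaced by a subgroup. Every $s\ge1$ satisfies $s\le2k\le2s$ for some integer $k$, which gives the first two bounds. The third follows from $\mathbb E_H|\chi|^s\le[G:H]\,\mathbb E_G|\chi|^s$.

For item 4, the orbit–stabilizer formula gives
$$\mathbb E\Phi^s\le\sum_v\mathbb E\big[\mathbf 1_{gv=v}|\varphi_v(g)|^s\big]=\|\varphi\|_s^s.$$

For item 5, put $f=|\chi|^2$, and let $\mu$ be the largest multiplicity of a constituent of $f$. Then $f$ is a subcharacter of $\mu\Theta$, and $\|f\|_1=1$. By interpolation,
$$\mu\le\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}\le(\mu\|\Theta\|_4)^{2/3}.$$
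Hence $\mu\le\|\Theta\|_4^2\le e^{8\gamma(\Theta)}$, and item 3 gives $\gamma(f)\le18\gamma(\Theta)$. Since $\|\chi\|_s\le\|f\|_s^{1/2}$, the claim follows. ∎

### A.2. Proof of Lemma 2.3

It suffices to bound even moments. The $k$th moment of a permutation character counts orbits on $k$-tuples. For $A_d$ there are at most $2k^k$ such orbits.

For a finite classical group, Witt's lemma shows that the orbit of a tuple under the full isometry group is determined by its linear relations and the values of the defining forms. This leaves $q^{O(k^2)}$ possibilities. The quasisimple subgroup has index at most $q^{O(1)}$, so the same estimate holds for it.

Finally, let a compact classical group have a natural module of dimension $d$. If $d>2k$, the first fundamental theorem of invariant theory bounds the $2k$th absolute moment by $(2k)!$. If $d\le2k$, that moment is at most $d^{2k}\le(2k)^{2k}$. ∎
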